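\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\def\R{\mathbb{R}}
\def\calX{\mathcal{X}}
\def\calU{\mathcal{U}}
\def\calZ{\mathcal{Z}}
\def\calF{\mathcal{F}}
\def\calG{\mathcal{G}}
\def\rmZ{\mathrm{Z}}
\def\Zopt{\mathrm{Z}^{\mathrm{opt}}}
\def\Xcstr{\mathrm{X}_{\mathrm{cstr}}}
\def\hf{\hat{f}}
\def\he{\hat{e}}
\def\projX{\mathrm{proj}_\calX}
\def\conv{\operatorname{conv}}
\def\dist{\operatorname{dist}}
\def\ugo{u_{\mathrm{go}}}
\def\ustop{u_{\mathrm{stop}}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}

\begin{document}

\title{On the Optimality of the Equilibrium in Safe Exploration: A Sharp Factor of $3+2\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
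An agent that must never violate its constraints can explore only part of an unknown environment. Yang, Zheng, and Li proposed safe equilibrium exploration (SEE) to find this part under Lipschitz dynamics. They proved that its feasible zones grow monotonically and can stop only at an equilibrium. We strengthen this convergence theorem to an optimality theorem. Suppose that an algorithm remains safe when the Lipschitz constant and the prior error bounds are multiplied by $3+2\sqrt2$. Then SEE, run with the original bounds, certifies every state-action pair that this algorithm ever uses. The algorithm may have unlimited memory and computing power. The result holds for the Euclidean and maximum norms, in every dimension, and for arbitrary constraints. Up to a rounding term, it also holds for the polynomial-time version of SEE on grids. For the maximum norm the factor is best possible, and we determine the exact trade-off between the two kinds of inflation. In particular, the equilibrium need not be the largest safely explorable zone. Computing that zone is NP-hard even for scalar systems, and it remains so when any factor below $1+\sqrt2$ is allowed.
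\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{einforcement} learning on a physical system has to respect safety constraints from the first interaction onward. The agent may try an action only if its current knowledge shows that a violation can be avoided forever afterward. Each such trial adds knowledge and may unlock further actions. The set of state-action pairs that can eventually be unlocked limits every policy the agent can learn, so it is important to know how large this set can be.

One family of methods supervises the agent with a safety filter~\cite{hsu,fisac}. A standard filter keeps the system in a set that is invariant under a set-valued model~\cite{bertsekas}. For Lipschitz dynamics, such a model is obtained by intersecting balls around the observed transitions~\cite{milanese}. B{\i}y{\i}k et al.~\cite{biyik} use it to explore deterministic systems without violations.

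A second family also guarantees how much is explored. Sui et al.~\cite{sui}, Turchetta et al.~\cite{turchetta}, Berkenkamp et al.~\cite{berkenkamp}, and As et al.~\cite{as} compare their algorithms with a set generated by a prescribed expansion operator. Prajapat et al.~\cite{prajapat} recover the policies that are safe with a margin and connected to already certified ones. Ahmadi et al.~\cite{ahmadi} require safety under every system consistent with the data, as we do. For linear systems with one-step safety, they either identify the system or certify that this cannot be done safely.

The closest work is that of Yang, Zheng, and Li~\cite{see}, who ask for the maximum zone attainable by safe exploration. Their algorithm, safe equilibrium exploration (SEE), alternately computes the largest invariant zone of a set-valued model and prunes the model with the data from that zone. They prove that both sequences are monotone and that a stationary point is an equilibrium~\cite[Theorems IV.1--IV.3]{see}. They regard the equilibrium as the limit of safe exploration.

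An equilibrium, however, is only a point at which SEE itself stops. A set-valued model lets the environment choose each transition separately, whereas the real environment is one Lipschitz function. Another algorithm could exploit this consistency, for example by entering an uncertified region and learning on the way how to leave it. To our knowledge, the resulting advantage has not been bounded for general constrained Lipschitz systems. We bound it in the manner of resource augmentation~\cite{kp}, by giving the competitor weaker prior knowledge. Our contributions are the following.
\begin{enumerate}
\item We prove that SEE certifies every pair used by any algorithm that is safe for bounds inflated by $\kappa=3+2\sqrt2$ (Theorem~\ref{thm:main}). This holds for the Euclidean and maximum norms and needs neither compactness nor a safety margin. On $\R^n$ with an arbitrary norm, the factor $9$ suffices. The approximate pruning of~\cite{see} has the same guarantee.
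\item We prove that the factor is sharp for the maximum norm (Theorem~\ref{thm:sharp}). If the prior errors are inflated by $\alpha$ and the Lipschitz constant by $\beta$, then the guarantee holds on all instances if and only if
\[
\beta\ge\inf_{1<q\le\alpha}\frac{q(q+1)}{q-1}.
\]
\item We prove that no polynomial-time algorithm achieves a factor below $1+\sqrt2$ unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). Safety problems are known to be hard for general beliefs~\cite{moldovan} and for lists of environments~\cite{chatterjee}. In our instances the state is scalar, and Lipschitz continuity is the only link between transitions.
\end{enumerate}

Several ingredients have precedents. Xie and Guo~\cite{xieguo} construct an adversarial Lipschitz function along a trajectory when proving that $3/2+\sqrt2$ is the critical slope for stabilizing a scalar system. The constant $3+2\sqrt2$, and recurrences like the one in our lower bound, occur in online preemptive matching~\cite{mcgregor,varadaraja}. Our reduction follows the pattern of paths avoiding forbidden pairs~\cite{gabow}. The main new step is Lemma~\ref{lem:path}, in which an adversary takes the best shortcut near each visited pair and therefore never has to return to its neighborhood.

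\section{Preliminaries}
\subsection{Problem description}
The environment is $x_{t+1}=f(x_t,u_t)$, with states in $\calX\subseteq\R^n$ and actions in a nonempty set $\calU\subseteq\R^m$. We write $z=(x,u)$ and $\calZ=\calX\times\calU$. States carry a norm $\|\cdot\|$ with closed balls $B(c,r)\subseteq\R^n$, and $\calZ$ carries a metric $d$. The unknown map $f:\calZ\to\calX$ is $L$-Lipschitz for a known $L>0$. The state must stay in a known set $\Xcstr\subseteq\calX$, which is arbitrary.

As in~\cite{see}, the agent may choose initial states, but each interaction must be safe over an infinite horizon. The next definition describes the algorithms that follow this protocol.

\begin{definition}[Explorer]
An \emph{experiment} consists of an initial state and a policy that maps each finite history $(x_0,u_0,\dots,x_t)$ to an action. An \emph{explorer} works in rounds. In round $i$ it chooses a set of experiments and an integer $T_i\ge1$, as an arbitrary function of its earlier records. It then records the first $T_i$ transitions of each experiment. A pair that occurs at time $t\ge0$ in an experiment of round $i$ is \emph{used at depth} $T_1+\dots+T_{i-1}+t$.
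\end{definition}

A round may contain no experiment, one experiment, or infinitely many. The last case is needed because SEE observes a whole zone in each iteration.

\begin{definition}[Maximum explorable zone]
An experiment is \emph{safe under} $g:\calZ\to\calX$ if its infinite trajectory under $g$ stays in $\Xcstr$. Let $\calG$ be a class of maps containing $f$. An explorer is \emph{$\calG$-safe} if, whenever the environment is some $g\in\calG$, all experiments it chooses are safe under $g$. The set $\Zopt(\calG)$ consists of all pairs used in the true environment $f$ by some $\calG$-safe explorer.
\end{definition}

\subsection{Uncertain model}
An uncertain model $\hf$ assigns a set $\hf(z)\subseteq\calX$ to each pair. Inclusions between models are pointwise. Let $\calF(\hf,L)$ be the class of $L$-Lipschitz maps $g$ with $g(z)\in\hf(z)$ for all $z$. The agent is given a prior $\hf_0$ such that
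\[
f\in\calF:=\calF(\hf_0,L).
\]

After $f$ is observed on $D\subseteq\calZ$, the \emph{least uncertain model} is
\begin{equation}\label{eq:lum}
\hf[D](z)=\{g(z): g\in\calF,\ g=f\text{ on }D\}.
\end{equation}
In~\cite{see} it is defined as the largest $\hf\subseteq\hf_0$ that equals $\{f\}$ on $D$ and whose every value is attained by a member of $\calF(\hf,L)$. The two definitions agree. Indeed, \eqref{eq:lum} has these properties, and for any $\hf$ that has them, the members of $\calF(\hf,L)$ lie in $\calF$ and equal $f$ on $D$.

\begin{definition}[Inflation]
For $\alpha\ge1$, let $\hf_0^\alpha(z)$ be the set of $y\in\calX$ such that $\|y-c\|\le\alpha r$ for every ball $B(c,r)\supseteq\hf_0(z)$ with $c\in\conv\calX$. For $\alpha,\beta\ge1$, let
\[
\calF_{\alpha,\beta}=\calF(\hf_0^\alpha,\beta L)\supseteq\calF.
\]
\end{definition}

Thus every prior error bound is multiplied by $\alpha$, and exactly known transitions remain exactly known. If each prior set is a singleton or all of $\calX$, then only the Lipschitz constant changes.

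\subsection{Feasible zone}
\begin{definition}[Feasible zone~\cite{see}]
A set $\rmZ\subseteq\calZ$ is a \emph{feasible zone} under $\hf$ if $\projX(\rmZ)\subseteq\Xcstr$ and $\hf(z)\subseteq\projX(\rmZ)$ for all $z\in\rmZ$. The union of all feasible zones is denoted by $\rmZ^*(\hf)$.
\end{definition}

The zone $\rmZ^*(\hf)$ is itself feasible, and it grows when $\hf$ shrinks. Hence $\Phi(D)=\rmZ^*(\hf[D])$ is monotone in $D$. Pruning the previous model and pruning the prior give the same result~\cite[Proposition IV.1]{see}, so SEE is the iteration
\begin{equation}\label{eq:see}
\rmZ_1=\rmZ^*(\hf_0),\quad \hf_k=\hf[\rmZ_k],\quad \rmZ_{k+1}=\Phi(\rmZ_k).
\end{equation}
An \emph{equilibrium zone} is a fixed point of $\Phi$. We write $\rmZ_\infty=\bigcup_k\rmZ_k$.

\section{Adversarial Model}
This section shows that an experiment starting outside $\Phi(D)$ fails under a single Lipschitz map that fits the data. We first construct a violating trajectory and then extend it to a map on $\calZ$.

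\subsection{Geometric assumption}
The extension step needs one of the following settings. Integer grids are treated in Section~\ref{sec:grid}.

\begin{assumption}\label{ass}
One of the following holds.
\begin{itemize}
\item[(M)] The norm is the maximum norm, $\calX$ is a product of closed intervals, and $d$ is any metric.
\item[(E)] The norm and $d$ are Euclidean, and $\calX$ is closed and convex.
\item[(N)] The norm and $d$ are arbitrary, and $\calX=\R^n$.
\end{itemize}
\end{assumption}

The function $q(q+1)/(q-1)=3+(q-1)+2/(q-1)$ decreases on $(1,1+\sqrt2]$ and increases afterward. Its minimum is $\kappa=3+2\sqrt2$. Its infimum over $1<q\le\alpha$ is therefore
\[
\beta^*(\alpha)=
\begin{cases}
\dfrac{\alpha(\alpha+1)}{\alpha-1},&1<\alpha\le1+\sqrt2,\\[1ex]
\kappa,&\alpha\ge1+\sqrt2,
\end{cases}
\]
and we set $\beta^*(1)=\infty$.

\begin{definition}[Admissibility]
A pair $(\alpha,\beta)$ is \emph{admissible} if $\beta\ge\beta^*(\alpha)$ in case (M), if $\alpha\ge3$ and $\beta\ge\kappa$ in case (E), and if $\alpha\ge5$ and $\beta\ge9$ in case (N).
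\end{definition}

In particular, $(\kappa,\kappa)$ is admissible in cases (M) and (E).

\subsection{Violating trajectory}
Fix $D\subseteq\calZ$. We describe data and prior bounds in a common form.

\begin{definition}[Anchor and envelope]
An \emph{anchor} is a triple $(w,c,r)\in\calZ\times\conv\calX\times[0,\infty)$ such that either $\hf_0(w)\subseteq B(c,r)$, or $w\in D$, $c=f(w)$, and $r=0$. For $q\ge1$, the \emph{envelope} is the uncertain model
\[
\he_D^{\,q}(z)=\calX\cap\bigcap_{(w,c,r)}B\big(c,\ q(r+Ld(z,w))\big),
\]
where the intersection is over all anchors. We write $\he_D=\he_D^{\,1}$ and
\[
\delta(z)=\inf_{(w,c,r)}\big(r+Ld(z,w)\big).
\]
\end{definition}

If $g\in\calF$ equals $f$ on $D$, then $\|g(w)-c\|\le r$ for every anchor, so $g(z)\in\he_D(z)$ for all $z$. Consequently,
\begin{equation}\label{eq:env}
\hf[D]\subseteq\he_D,\qquad \rmZ^*(\he_D)\subseteq\Phi(D).
\end{equation}

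\begin{lemma}[Separated trajectory]\label{lem:path}
Suppose that an anchor exists, and let $q>1$. Consider an experiment whose first pair $z_0=(x_0,u_0)$ satisfies $x_0\in\Xcstr$ and $z_0\notin\rmZ^*(\he_D)$. Then there is a finite history $z_0,\dots,z_T,x_{T+1}$ whose actions follow the policy, such that $x_{T+1}\notin\Xcstr$ and $x_{t+1}\in\he_D^{\,q}(z_t)$ for all $t\le T$. Moreover, for all $s<t\le T$,
\begin{align}
Ld(z_s,z_t)&>(q-1)\delta(z_s),\label{eq:sep}\\
\|x_{s+1}-x_{t+1}\|&\le\frac{q(q+1)}{q-1}\,Ld(z_s,z_t).\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
First, we rank the states by the usual attractor construction for safety games. Let $W_0=\calX\setminus\Xcstr$. For an ordinal $\xi>0$, let $W_\xi$ consist of $W_0$ and all $x$ such that $\he_D(x,u)$ meets $\bigcup_{\zeta<\xi}W_\zeta$ for every $u$. Call $x$ \emph{losing} if it lies in some $W_\xi$, and let its rank $\rho(x)$ be the least such $\xi$. In finite spaces, the rank is the number of steps needed to force a violation.

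A state $x$ that is not losing lies in $\Xcstr$. It also has an action $u$ for which $\he_D(x,u)$ contains no losing state, since otherwise $x\in W_\xi$ for any $\xi$ above all ranks. Therefore
\[
\{(x,u):x\in\Xcstr,\ \he_D(x,u)\text{ has no losing state}\}
\]
is a feasible zone under $\he_D$. It does not contain $z_0$, so $\he_D(z_0)$ contains a losing state.

Next, we construct the history. Suppose that $\he_D(z_t)$ contains a losing state. Choose $x_{t+1}$ to be a losing state of \emph{least rank in the larger set} $\he_D^{\,q}(z_t)$. If its rank is zero, stop and set $T=t$. Otherwise let the policy choose $u_{t+1}$. By the definition of rank, $\he_D(z_{t+1})$ contains a state of rank below $\rho(x_{t+1})$. Hence the construction continues, and $\rho(x_{t+2})<\rho(x_{t+1})$. A decreasing sequence of ordinals is finite, so the construction stops.

Now let $s<t\le T$, and suppose that \eqref{eq:sep} fails. Then every anchor satisfies
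\begin{align*}
r+Ld(z_t,w)&\le r+Ld(z_s,w)+(q-1)\delta(z_s)\\
&\le q\big(r+Ld(z_s,w)\big),
\end{align*}
so $\he_D(z_t)\subseteq\he_D^{\,q}(z_s)$. But $\he_D(z_t)$ contains a state of rank below $\rho(x_t)\le\rho(x_{s+1})$. This contradicts the choice of $x_{s+1}$ and proves \eqref{eq:sep}.

Finally, passing through the center of any anchor gives
\[
\|x_{s+1}-x_{t+1}\|\le2q\big(r+Ld(z_s,w)\big)+qLd(z_s,z_t).
\]
We take the infimum over anchors and apply \eqref{eq:sep}. The resulting coefficient of $Ld(z_s,z_t)$ is $2q/(q-1)+q$, which gives \eqref{eq:lip}.
\end{proof}

The transitions of this history were chosen without regard to one another. They are nevertheless Lipschitz consistent, because the falling rank keeps the visited pairs apart.

\subsection{Extension to a model}
We use Kirszbraun's theorem~\cite{kirszbraun,valentine}: a $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space. For the maximum norm we use McShane's formula~\cite{mcshane}. In each case the extension must also respect the prior.

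\begin{lemma}[Extension]\label{lem:ext}
Let Assumption~\ref{ass} hold, and let $(\alpha,\beta)$ be admissible. Take $q=\min\{\alpha,1+\sqrt2\}$ in case (M), $q=1+\sqrt2$ in case (E), and $q=3$ in case (N). For the history of Lemma~\ref{lem:path}, there is a $\beta L$-Lipschitz map $g:\calZ\to\conv\calX$ such that $g(z_t)=x_{t+1}$ for all $t\le T$ and $\|g(w)-c\|\le\alpha r$ for every anchor.
\end{lemma}

\begin{proof}
Passing through $f(w)$ and $f(w')$ shows that any two anchors satisfy
\begin{equation}\label{eq:aa}
\|c-c'\|\le r+r'+Ld(w,w').
\end{equation}
Since $x_{t+1}\in\he_D^{\,q}(z_t)$, we also have
\begin{equation}\label{eq:at}
\|x_{t+1}-c\|\le q\big(r+Ld(z_t,w)\big).
\end{equation}

\emph{Case (M).} Consider the triples $(w,c,qr)$ for all anchors and $(z_t,x_{t+1},0)$ for all $t\le T$. By \eqref{eq:lip}--\eqref{eq:at}, any two such triples $(w,c,\varrho)$ and $(w',c',\varrho')$ satisfy $\|c-c'\|\le\varrho+\varrho'+\beta Ld(w,w')$. For each coordinate $j$, put
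\[
g_j(z)=\inf_{(w,c,\varrho)}\big(c_j+\varrho+\beta Ld(z,w)\big).
\]
The pairwise inequality gives $c'_j-\varrho'\le g_j(w')\le c'_j+\varrho'$ for every triple. Hence $g_j$ is finite and $\beta L$-Lipschitz. We then clip each coordinate to its interval. Clipping is nonexpansive and fixes all the points $c$ and $x_{t+1}$, so the bounds are preserved.

\emph{Case (E).} Let $\mathcal A$ be the set of anchors, and let $(\mathbf e_a)$ be the standard basis of $\ell^2(\mathcal A)$. On a subset of $\R^{n+m}\oplus\ell^2(\mathcal A)$, define
\[
\Gamma(\kappa Lz_t,0)=x_{t+1},\qquad \Gamma(\kappa Lw,3r\mathbf e_a)=c,
\]
where $a=(w,c,r)$. We check that $\Gamma$ is $1$-Lipschitz, which also shows that it is well defined. For two points of the history, this is \eqref{eq:lip}. For two distinct anchors, it follows from \eqref{eq:aa} by the Cauchy--Schwarz inequality, since $2/9+1/\kappa^2<1$. For a mixed pair it follows from \eqref{eq:at} in the same way, since
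\[
q^2(1/9+1/\kappa^2)=\kappa/9+1/\kappa<1.
\]
Extend $\Gamma$ by Kirszbraun's theorem, and let $g(z)$ be the projection of $\Gamma(\kappa Lz,0)$ onto $\conv\calX$. The points $(\kappa Lw,0)$ and $(\kappa Lw,3r\mathbf e_a)$ are at distance $3r$, and the projection is nonexpansive and fixes $c$. Thus $\|g(w)-c\|\le3r$.

\emph{Case (N).} Write $\delta_t=\delta(z_t)$. The function $\delta$ is $L$-Lipschitz, so \eqref{eq:sep} gives $\delta_s+\delta_t\le2Ld(z_s,z_t)$ for $s\ne t$. By \eqref{eq:at} and $f(z_t)\in\he_D(z_t)$, we can write $x_{t+1}-f(z_t)=\delta_tv_t$ with $\|v_t\|\le4$. Put
\[
\theta_t(z)=\max\{0,\delta_t-2Ld(z,z_t)\},\quad g=f+\sum_t\theta_tv_t.
\]
If $\theta_s(z)>0$ and $\theta_t(z')>0$ with $s\ne t$, the triangle inequality gives $\theta_s(z)+\theta_t(z')\le2Ld(z,z')$. Hence at most one term is nonzero at each point, the sum is $8L$-Lipschitz, and $g$ is $9L$-Lipschitz. Also $\theta_s(z_t)=0$ for $s\ne t$, so $g(z_t)=x_{t+1}$. For an anchor, $\delta_t\le r+Ld(z_t,w)$ gives $\theta_t(w)\le r$. Therefore $\|g(w)-c\|\le5r$.
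\end{proof}

The two lemmas give a necessary condition for the safety of an experiment.

\begin{theorem}[Necessity of feasibility]\label{thm:one}
Let Assumption~\ref{ass} hold, let $(\alpha,\beta)$ be admissible, and let $D\subseteq\calZ$. If an experiment is safe under every $g\in\calF_{\alpha,\beta}$ that equals $f$ on $D$, then its first pair lies in $\rmZ^*(\he_D)$.
\end{theorem}

\begin{proof}
The experiment is safe under $f$, so $x_0\in\Xcstr$. If there is no anchor, then $D$ is empty and $\calF_{\alpha,\beta}$ contains all constant maps. Safety then forces $\Xcstr=\calX$, and so $\rmZ^*(\he_D)=\calZ$.

Otherwise, suppose that $z_0\notin\rmZ^*(\he_D)$, and take $g$ from Lemmas~\ref{lem:path} and~\ref{lem:ext}. The anchor bounds show that $g\in\calF_{\alpha,\beta}$ and that $g=f$ on $D$. Under $g$, the experiment follows the constructed history and leaves $\Xcstr$. This is a contradiction.
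\end{proof}

\section{Optimality of Safe Equilibrium Exploration}
\subsection{Comparison with all explorers}
We first apply Theorem~\ref{thm:one} at an arbitrary moment of exploration.

\begin{theorem}[Confinement]\label{thm:conf}
Let Assumption~\ref{ass} hold, and let $(\alpha,\beta)$ be admissible. Suppose that an $\calF_{\alpha,\beta}$-safe explorer uses a pair $z$ in the true environment. Let $D$ consist of the pairs recorded in earlier rounds and the earlier pairs of the current experiment. Then $z\in\rmZ^*(\he_D)\subseteq\Phi(D)$.
\end{theorem}

\begin{proof}
Let $g\in\calF_{\alpha,\beta}$ equal $f$ on $D$. By induction on the rounds, the explorer obtains the same earlier records under $g$ as under $f$. It therefore starts the same experiment and reaches $z$ with the same history. The continuation from this history is an experiment with first pair $z$, and it is safe under every such $g$. Theorem~\ref{thm:one} and \eqref{eq:env} give the claim.
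\end{proof}

Thus a safety filter built from $(\hf_0,L)$ and the explorer's own observations never overrides the explorer. This comparison involves no additional samples. Iterating it gives the main theorem. Its first part is the guarantee of~\cite{see}, with minimality and an iteration count added.

\begin{theorem}[Convergence and optimality of SEE]\label{thm:main}
The iteration \eqref{eq:see} has the following properties.
\begin{enumerate}
\item The zones increase, the models decrease, and $\rmZ_\infty$ is contained in every equilibrium zone. If $\calZ$ is finite, then $\rmZ_\infty=\rmZ_{|\calZ|+1}$ is the least equilibrium zone.
\item Let Assumption~\ref{ass} hold, and let $(\alpha,\beta)$ be admissible. Every pair used at depth $\tau$ in the true environment by an $\calF_{\alpha,\beta}$-safe explorer lies in $\rmZ_{\tau+2}$, and
\begin{equation}\label{eq:main}
\Zopt(\calF_{\alpha,\beta})\subseteq\rmZ_\infty\subseteq\Zopt(\calF).
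\end{equation}
In cases (M) and (E), one may take $\alpha=\beta=3+2\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\hf[D]\subseteq\hf_0$, we have $\rmZ_1\subseteq\Phi(D)$ for all $D$. In particular, $\rmZ_1$ lies in $\rmZ_2$ and in every equilibrium zone. Monotonicity of $\Phi$ then shows that the zones increase and remain inside every equilibrium zone. The models decrease by \eqref{eq:lum}. In a finite space there are at most $|\calZ|$ strict increases, and the first repetition is a fixed point. This proves part 1.

Next, we prove the depth bound by induction on $\tau$. For a pair $z$ used at depth $\tau$, all pairs of the set $D$ in Theorem~\ref{thm:conf} are used at smaller depths. Hence $D\subseteq\rmZ_{\tau+1}$, where $D$ is empty if $\tau=0$. More data give a smaller envelope, so
\begin{equation}\label{eq:step}
z\in\rmZ^*(\he_D)\subseteq\rmZ^*(\he_{\rmZ_{\tau+1}})\subseteq\rmZ_{\tau+2}.
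\end{equation}
This also proves the first inclusion in \eqref{eq:main}.

Finally, SEE is itself an explorer. In round $k$ it starts one experiment at each pair of $\rmZ_k$, keeps all later pairs in $\rmZ_k$, and records one transition. Whichever member of $\calF$ is the environment, its transitions lie in the model $\hf_{k-1}$ computed from its own data. Feasibility of $\rmZ_k$ thus makes these experiments safe, which gives the second inclusion.
\end{proof}

Part 2 does not require SEE to terminate. It therefore bounds the limit of SEE from both sides in continuous spaces, where the stationarity condition of~\cite[Theorem IV.3]{see} need not be met.

\subsection{Grids and approximate pruning}\label{sec:grid}
The algorithm implemented in~\cite{see} works on an integer grid and prunes the model only approximately. We treat these two changes in turn.

\begin{corollary}[Grids]\label{cor:grid}
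Let $\calX$ be the set of integer points of a box, and let $\calU\subseteq\mathbb Z^m$. Let the distances on $\calX$ and $\calZ$ both be Euclidean or both come from the maximum norm. Put $\nu=\|(1,\dots,1)\|\le\sqrt n$. Then Theorem~\ref{thm:conf} and part 2 of Theorem~\ref{thm:main} hold with $\calF(\hf_0^\kappa,\kappa L+2\nu)$ in place of $\calF_{\alpha,\beta}$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:path} does not use Assumption~\ref{ass}. Since $\conv\calX$ is a closed box, the proof of Lemma~\ref{lem:ext} applies with $(\alpha,\beta)=(3,\kappa)$ and gives $g:\calZ\to\conv\calX$. Obtain $\tilde g(z)\in\calX$ by rounding each noninteger coordinate of $g(z)$ toward the corresponding coordinate of $f(z)$. This preserves the values $x_{t+1}$ and moves every value by at most $\nu$. Distinct pairs are at distance at least $1$, so $\tilde g$ is $(\kappa L+2\nu)$-Lipschitz. For every anchor,
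\[
\|\tilde g(w)-c\|\le\|g(w)-f(w)\|+r\le5r\le\kappa r.
\]
The proofs of Theorems~\ref{thm:one}, \ref{thm:conf}, and~\ref{thm:main} now apply with $\tilde g$.
\end{proof}

Approximate pruning~\cite[Algorithm 3]{see} sets $\hf(z)=\{f(z)\}$ on $\rmZ_k$. It then repeatedly deletes a value $y\in\hf(z)$ if $\dist(y,\hf(w))>Ld(z,w)$ for some $w$.

\begin{corollary}[Polynomial time]
In Corollary~\ref{cor:grid}, let $\calZ$ be finite. Then SEE with approximate pruning satisfies the same depth bound and the same two inclusions. It runs in time polynomial in $|\calZ|$.
\end{corollary}

\begin{proof}
The rule never deletes a true transition, so the algorithm is $\calF$-safe. Its models decrease, so its zones increase. When pruning ends, $\hf(w)\subseteq B(c,r)$ for every anchor of $\rmZ_k$, and every $y\in\hf(z)$ is within $Ld(z,w)$ of $\hf(w)$. Thus $\hf\subseteq\he_{\rmZ_k}$, which is all that \eqref{eq:step} requires.

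Once a zone repeats, nothing further changes, so there are $O(|\calZ|)$ iterations. Each iteration makes at most $|\calZ||\calX|$ deletions from the model. It finds $\rmZ^*$ by starting from $\calZ$ and deleting pairs that violate feasibility. Each deletion takes polynomial time.
\end{proof}

\section{Hard Instances}
This section gives two lower bounds. Both use environments in which the agent must follow a chain of uncertain transitions and escapes as soon as one of them misses a marked target.

\subsection{Probe networks}
Throughout this section, states and pairs both carry the maximum norm or both carry the Euclidean norm.

\begin{definition}[Probe network]
A \emph{network} consists of a finite set $P\subset\R^n$ of \emph{probes}, a ball $B(c_p,r_p)$ for each probe, a point $\bot\in\R^n\setminus P$, a finite set $Y\subset\R^n$ of \emph{marks} at mutual distances at least $3$, and a map $\sigma:Y\to P\cup\{\bot\}$. A probe is \emph{uncertain} if $r_p>0$.

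An \emph{$(\alpha,\beta)$-assignment} is a $\beta$-Lipschitz map $a:P\to\R^n$ with $\|a(p)-c_p\|\le\alpha r_p$ for all $p$. The probe $p$ \emph{hits} a mark $y$ if $\|a(p)-y\|<1$, and we then write $p\to_a\sigma(y)$. The assignment is \emph{fatal from} $p$ if $p\to_a\cdots\to_a\bot$.
\end{definition}

A probe hits at most one mark. Hence the path of a fatal assignment never repeats a probe.

Fix $\alpha\ge1$ and a $(1,1)$-assignment $a^*$. We turn the network into an environment. Choose an integer $A\ge1$ such that $B(0,A)$ contains $P$, $\bot$, and all balls $B(c_p,\alpha r_p)$ and $B(y,1)$. With $\mathbf e_1$ the first coordinate vector, put
\begin{gather*}
L=8A,\quad \calX=B(0,4LA),\quad O=B(0,LA),\\
\iota(p)=3LA\,\mathbf e_1+p,\quad \Xcstr=O\cup\iota(P),\\
V_y=\{x:\|x-Ly\|<L\},\quad G=O\setminus\textstyle\bigcup_yV_y.
\end{gather*}
The two actions are $\ustop=0$ and $\ugo=8LA$. Write $z_p=(\iota(p),\ugo)$. The set $G$ is closed and contains $x_\circ=-LA\,\mathbf e_1$. By the theorems of McShane and Kirszbraun, followed by projection, Lipschitz maps from subsets of $\calX$ into $\calX$ extend to $\calX$ with the same constant.

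The sets $V_y\subset O$ are at least $L$ apart, and the points $\iota(\sigma(y))$ are at most $2A$ apart. We can therefore fix an $L$-Lipschitz map $\phi:O\to\calX$ that equals $\iota(\sigma(y))$ on each $V_y$. For each $(1,1)$-assignment $a$, define
\begin{align*}
g_a(x,\ustop)&=x_\circ-\min\{1,\dist(x,G)\}\,\mathbf e_1,\\
g_a(x,\ugo)&=\phi(x)\quad(x\in O),\qquad g_a(z_p)=La(p).
\end{align*}
The set $\iota(P)$ is at distance at least $LA$ from $O$, and $\calX$ has diameter $8LA\le L\cdot LA$. Hence $g_a(\cdot,\ugo)$ is $L$-Lipschitz on $\Xcstr$, and we extend it to $\calX$. The two actions differ by the diameter of $\calX$, so $g_a$ is $L$-Lipschitz on $\calZ$. Stopping in $G$ leads to $x_\circ$, where the agent can stop forever. Stopping anywhere else violates the constraint.

The true environment is $f=g_{a^*}$. The prior is $\{f(z)\}$ on $\calX\times\{\ustop\}$ and on $O\times\{\ugo\}$. It is $\calX\cap B(Lc_p,Lr_p)$ at $z_p$, and it is $\calX$ elsewhere. Thus every $g_a$ lies in $\calF$. On $\Xcstr\times\calU$, the prior is exact except at the pairs $z_p$ of uncertain probes.

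\begin{lemma}[Realization]\label{lem:real}
This environment has the following properties.
\begin{enumerate}
\item If no $(\alpha,\beta)$-assignment is fatal from $p$, then $z_p\in\Zopt(\calF_{\alpha,\beta})$.
\item Suppose that every uncertain probe has a path to $\bot$ in which each step is made by some $(1,1)$-assignment, possibly a different one at each step. Then $\rmZ_\infty$ is an equilibrium zone and contains no $z_p$ with $p$ uncertain.
\item Suppose that from every uncertain probe some $(1,1)$-assignment is fatal. Then $\Zopt(\calF)$ contains no $z_p$ with $p$ uncertain.
\end{enumerate}
If $n=1$ and the network, $a^*$, and the assignments in parts 2 and 3 are integral, then $\calX$ may be replaced by $\calX\cap\mathbb Z$.
\end{lemma}

\begin{proof}
For part 1, start at $\iota(p)$, stop in $G$, and go elsewhere. Let $g\in\calF_{\alpha,\beta}$. It equals $f$ wherever the prior is exact, and $a(p')=g(z_{p'})/L$ is an $(\alpha,\beta)$-assignment. From $z_{p'}$ the state moves into $O$. Either it lands in $G$ and is safe forever, or it lands in some $V_y$ and moves on to $\iota(\sigma(y))$. A violation would require reaching $\iota(\bot)$, which would make $a$ fatal from $p$.

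For part 2, suppose that all $g_a$ take their values in $\hf_{k-1}$, as is true for $k=1$. Let $z_p\in\rmZ_k$ and $p\to_ap'$. Then $La(p)$ lies in $\projX(\rmZ_k)$. Stopping there is unsafe, so $(La(p),\ugo)\in\rmZ_k$ and $\iota(p')\in\projX(\rmZ_k)$. It follows that $p'\ne\bot$. Stopping at $\iota(p')$ is also unsafe, so $z_{p'}\in\rmZ_k$. The assumed paths therefore exclude every $z_p$ with $p$ uncertain from $\rmZ_k$. Hence the prior is exact on $\rmZ_k$, and $\hf_k=\hf[\emptyset]$ contains the values of all $g_a$. This completes the induction and also shows that $\rmZ_2=\rmZ_3$.

For part 3, suppose that an $\calF$-safe explorer uses such a pair $z_p$, and choose a use of least depth. Let $a$ be a $(1,1)$-assignment that is fatal from $p$. The prior is exact at all pairs used at smaller depths, so the explorer also reaches $z_p$ under $g_a$. It then either stops outside $G$ or goes all the way to $\iota(\bot)$. Both outcomes contradict safety.

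In the integer case, McShane's formula with an integer constant preserves integrality, and the same proofs apply.
\end{proof}

\subsection{Sharpness of the factor}
We now match the condition of Theorem~\ref{thm:main} in case (M), for every $\alpha$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\alpha,\beta\ge1$ and $\beta<\beta^*(\alpha)$. There is an instance of type (M), with compact $\calX$ and $\Xcstr$ and two actions, on which SEE reaches an equilibrium and
\[
\Zopt(\calF_{\alpha,\beta})\not\subseteq\rmZ_\infty.
\]
If $\sqrt2\,\beta<\beta^*(\alpha)$, there is also such an instance of type (E).
\end{theorem}

\begin{proof}
Choose $\varepsilon\in(0,1/2]$ so small that
\[
\alpha'=\alpha\frac{1+\varepsilon}{1-\varepsilon},\qquad\beta'=\beta\frac{1+\varepsilon}{1-\varepsilon}
\]
satisfy $2\gamma:=\beta^*(\alpha')-\beta'>0$. Let $N$ be large, and put $t_i=(2/\varepsilon)(1+\varepsilon)^i$ for $0\le i\le N$. Take $n$ with $2^n>N$, and distinct vectors $v_0,\dots,v_N\in\{-1,1\}^n$.

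The network has probes $p_i=t_i\mathbf e_1$ with balls $B(0,t_i)$, and one more probe at the origin with ball $\{0\}$. The marks are $y_i=t_iv_i$, so $\|y_i-y_j\|=t_i+t_j$ for $i\ne j$. We call $t_i$ the \emph{level} of $p_i$ and of $y_i$. Put $\sigma(y_i)=p_{i+1}$, where $p_{N+1}=\bot=-\mathbf e_1$, and take $a^*=0$.

The $(1,1)$-assignment $p\mapsto\|p\|v_i$ makes the step from $p_i$ to $p_{i+1}$. By Lemma~\ref{lem:real}, SEE reaches an equilibrium that excludes $z_{p_0}$. It remains to show that no $(\alpha,\beta)$-assignment is fatal from $p_0$.

Suppose that one is. Let $R_0<\dots<R_K=t_N$ be the successive record levels of the marks hit along its path. Let $s_k$ be the level of the probe that hits the $k$th record. Every probe after the first is the successor of an earlier mark, so
\begin{equation}\label{eq:rec0}
s_0,\dots,s_{k+1}\le(1+\varepsilon)R_k\qquad(k<K).
\end{equation}
A hit has error below $1$, and $\varepsilon R_k\ge2$. The prior balls, the probe at the origin, and the Lipschitz condition therefore give
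\begin{align}
(1-\varepsilon)R_k&\le\min\{\alpha,\beta\}\,s_k,\label{eq:rec1}\\
(1-\varepsilon)(R_k+R_l)&\le\beta|s_k-s_l|\qquad(k\ne l).\label{eq:rec2}
\end{align}

Fix $k<K$ and sort $s_0,\dots,s_{k+1}$. Add \eqref{eq:rec1} for the smallest of them to \eqref{eq:rec2} for all consecutive pairs. On the left, each of $R_0,\dots,R_{k+1}$ occurs twice, except for one that occurs once. The right sides sum to at most $\beta\max_{l\le k+1}s_l$. With \eqref{eq:rec0}, we obtain
\begin{equation}\label{eq:rec3}
R_{k+1}+2\sum_{l\le k}R_l\le\beta'R_k.
\end{equation}

Put $q_k=R_{k+1}/R_k$ and $\omega_k=\sum_{l\le k}R_l/R_k$. By \eqref{eq:rec0} and \eqref{eq:rec1}, $1<q_k\le\alpha'$. By \eqref{eq:rec3}, $\omega_k\le\beta'$ and
\[
q_k+2\omega_k+2\gamma\le\beta^*(\alpha')\le q_k+\frac{2q_k}{q_k-1}.
\]
Hence $(q_k-1)/q_k\le1/(\omega_k+\gamma)$. Since $\omega_{k+1}=1+\omega_k/q_k$, it follows that
\[
\omega_{k+1}-\omega_k\ge\frac{\gamma}{\omega_k+\gamma}\ge\frac{\gamma}{\beta'+\gamma}.
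\]
As $1\le\omega_k\le\beta'$ for all $k<K$, the number $K$ is bounded independently of $N$. On the other hand, $R_0\le\alpha't_0$, so $(1+\varepsilon)^N\le(\alpha')^{K+1}$. This is impossible for large $N$.

For the Euclidean norm, take the $v_i$ orthonormal in $\R^{N+1}$. Then $\|y_i-y_j\|\ge(t_i+t_j)/\sqrt2$. Since $\varepsilon R_k\ge2$, inequalities \eqref{eq:rec1} and \eqref{eq:rec2} hold with $\sqrt2\,\beta$ in place of $\beta$. The same proof applies with this replacement throughout.
\end{proof}

Since $\Zopt(\calF_{\alpha,\beta})\subseteq\Zopt(\calF)$, the equilibrium in these examples is strictly smaller than the maximum explorable zone. The missing pair can even be explored by a memoryless policy.

\subsection{Hardness of the maximum explorable zone}
The last result shows that some inflation is necessary for every efficient algorithm.

\begin{theorem}[Hardness]\label{thm:hard}
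Fix $1\le\lambda<1+\sqrt2$. Consider instances in which $\calX$ is an interval of integers, there are two actions, and $f$, $\hf_0$, and $\Xcstr$ are given as tables. Given also $L$ and a pair $z$, it is NP-hard to distinguish $z\notin\Zopt(\calF)$ from $z\in\Zopt(\calF_{\lambda,\lambda})$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a zone between $\Zopt(\calF_{\lambda,\lambda})$ and $\Zopt(\calF)$.
\end{theorem}

\begin{proof}
We reduce from graph $3$-colorability, which is NP-complete~\cite{gjs}. Let the graph have vertices $1,\dots,\ell$, none of them isolated. Fix integers $3\le b<b'$ with
\begin{equation}\label{eq:bb}
\lambda b+1\le b',\qquad\lambda(b'-b)+2\le b+b'.
\end{equation}
Any sufficiently large $b$ with $b'=\lfloor(1+\sqrt2)b\rfloor$ works.

First, we construct a network on the line, with $\bot=0$. It has one cluster for each vertex and one for each pair $(e,j)$ of an edge and a color. Number the clusters $k=1,2,\dots$. All balls of cluster $k$ have center $c_k=5b'k$, and $a^*$ sends each probe to its center.
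\begin{itemize}
\item A vertex cluster has one probe, the \emph{selector}, at $8b'k$ with radius $b$. Its marks $c_k-b$, $c_k$, and $c_k+b$ stand for the three colors.
\item A cluster $(e,j)$ has an \emph{early} probe at $8b'k$, with radius $b$ and own mark $c_k+b$. It also has a \emph{late} probe at $8b'k+b'-b$, with radius $b'$ and own mark $c_k-b'$.
\end{itemize}
The \emph{lane} $(v,j)$ lists one probe from cluster $(e,j)$ for each edge $e$ at $v$. This is the early probe if $v$ is the smaller endpoint of $e$, and the late probe otherwise. The map $\sigma$ sends the $j$th mark of selector $v$ to the first probe of lane $(v,j)$. It sends the own mark of a lane probe to the next probe in the lane. At the end of the lane it leads to selector $v+1$, or to $\bot$ if $v=\ell$. Let $z=z_p$, where $p$ is selector $1$. The integer environment of Lemma~\ref{lem:real}, with $\alpha=\lambda$, is computable in polynomial time.

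Probes of clusters $k\ne k'$ are at least $7b'|k-k'|$ apart, while points of their balls are at most that far apart. Thus a $(1,1)$-assignment, including $a^*$, only has to be checked within each cluster. Moreover, since $\lambda<3$, a probe can hit only marks of its own cluster under a $(\lambda,\lambda)$-assignment.

Next, suppose that $\chi$ is a proper coloring. Send selector $v$ to the mark of $\chi(v)$. In cluster $(e,j)$, give the early and late probes the values $(c_k+b,c_k+b)$ if the smaller endpoint of $e$ has color $j$, and $(c_k-b,c_k-b')$ otherwise. This is a $(1,1)$-assignment, and every probe in a lane $(v,\chi(v))$ hits its own mark. It is therefore fatal from these probes and from all selectors. Permuting the colors covers every probe. Part 3 of Lemma~\ref{lem:real} gives $z\notin\Zopt(\calF)$.

Conversely, suppose that a $(\lambda,\lambda)$-assignment is fatal from selector $1$. Say that selector $v$ and its lanes form stage $v$, and that $\bot$ forms stage $\ell+1$. By \eqref{eq:bb}, an early probe can hit only its own mark. If a late probe of stage $v'$ hits the mark of its early partner of stage $v<v'$, the path moves to stage $v$ or to selector $v+1$. Such a step does not raise the stage. The path thus raises its stage only one at a time, by entering a selector or $\bot$. In particular, it visits selector $v+1$ both before and after such a step. A fatal path repeats no probe, so no such step occurs.

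The path therefore traverses one complete lane for each vertex, and every probe in these lanes hits its own mark. If it contained both probes of one cluster, their values would differ by more than $b+b'-2\ge\lambda(b'-b)$. This would violate the Lipschitz condition, so the lanes define a proper coloring. Consequently, if the graph is not $3$-colorable, no $(\lambda,\lambda)$-assignment is fatal from selector $1$. Part 1 of Lemma~\ref{lem:real} then gives $z\in\Zopt(\calF_{\lambda,\lambda})$.
\end{proof}

\section{Discussion}
\subsection{Meaning of the factor}
The factor applies to the prior knowledge and gives no bound on the volume of a zone. The experiments in~\cite{see} show that this volume can change abruptly with $L$. When the zone is insensitive to the bounds, the result is exact. SEE run with $(\hf_0^\kappa,\kappa L)$ is $\calF_{\kappa,\kappa}$-safe. If it has the same limit as SEE run with $(\hf_0,L)$, then in cases (M) and (E) this limit equals $\Zopt(\calF_{\kappa,\kappa})$ by \eqref{eq:main}.

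\subsection{Exploration protocol}
Randomized explorers are covered if they are safe for every value of their random seed. If explorers may record infinite trajectories, the proof of Theorem~\ref{thm:conf} is unchanged. Induction over rounds and times then confines them to every equilibrium zone. We do not treat observation noise, or experiments that exchange information while they run.

\subsection{Remaining constants}
For the Euclidean norm, the best dimension-free factor of SEE lies between $\kappa/\sqrt2\approx4.12$ and $\kappa\approx5.83$, and we have not determined it. The examples in Theorem~\ref{thm:sharp} have growing dimension, so a smaller factor may hold in a fixed dimension. It is also open whether another polynomial-time algorithm attains a factor between $1+\sqrt2$ and $\kappa$.

\section{Conclusion}
We have shown that the zone found by SEE contains everything that any safe algorithm can explore with bounds inflated by $3+2\sqrt2$. The guarantee holds in continuous spaces and, up to rounding, for the polynomial-time algorithm on grids. For the maximum norm, the factor and the whole trade-off between prior error and Lipschitz constant are sharp. The exact maximum explorable zone can be larger than the equilibrium and is NP-hard to compute.

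\end{document}
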